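# On fairness with incomplete priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which incomplete priorities can be respected without giving up efficiency. Each object has one unit and a strict partial order over agents. Agents have strict preferences and an outside option. Draw an arc from $i$ to $j$ whenever some object ranks $i$ above $j$, and call the strongly connected components *blocks*.

With at least four objects, a stable and group strategy-proof mechanism exists if and only if, for each object and each block, at most one member of the block outranks another member at that object (Theorem 1). A tiered top trading cycles mechanism then works.

Leaving incentives aside, we characterize the partial orders under which the strong exclusion core is never empty. We also characterize the interval orders under which a stable and efficient allocation always exists, and show that recognizing them is coNP-complete (Theorem 2). For balanced multi-center problems without outside options, in which centers' linearly ordered lists may overlap, we obtain polynomial-time criteria both with and without group strategy-proofness (Theorem 3). Finally, in markets of every size $n\ge4$, strategy-proof and efficient mechanisms can respect priorities that no stable group strategy-proof mechanism can (Theorem 4).

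## 1 Introduction

We study object allocation when an object compares only some pairs of agents. A transplant center ranks the patients on its list and nobody else. A department evaluates its own employees. A school may decline to separate applicants whose scores are close. Such priorities are partial orders, and they need not be rankings with ties.

Cheng and Feng (2025) study fairness in Ekici's multi-center problems, where each center ranks its own members. They show that the top trading cycles mechanism (TTC) respects these priorities. They also show that ranking members above outsiders makes fairness conflict with efficiency, and they leave open how priorities should be expanded.

Behind this lies the question that Ergin (2002) answered for linear priorities and Han (2018) for priorities with ties: which comparisons can an efficient mechanism promise to honor? For group strategy-proof mechanisms with outside options and at least four objects, we answer it for every profile of partial orders.

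### 1.1 Overview of the paper

Our first result rests on a rigidity property. Inside a block, a priority over *one* agent forces any fair, efficient and group strategy-proof mechanism to treat its holder as the *owner* of the object. So no object can have two such holders in a block. This condition is also sufficient, and it can be tested in linear time (Theorem 1). It identifies every admissible expansion. Each is contained in a structure that sorts agents into tiers and lets every object favor one agent per tier.

Our second result drops incentives. The obstruction is now a configuration that we call a *knot*. For all partial orders, the absence of knots is equivalent to universal nonemptiness of the strong exclusion core of Balbuzanov and Kotowski (2019). For interval orders, which cover all three examples above, it is also equivalent to universal existence of a stable and efficient allocation. Unlike the conditions of Ergin and Han, it is coNP-complete to check (Theorem 2).

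We then return to the balanced multi-center model and let patients be listed at several centers. Both existence questions have simple answers there (Theorem 3).

For linear priorities, Ergin's theorem implies that strategy-proofness and group strategy-proofness are compatible with stability and efficiency on the same structures. With incomplete priorities, the two can differ on blocks of any size $n\ge4$ (Theorem 4). We do not characterize the structures that are admissible under strategy-proofness alone.

### Organization

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves Theorems 1 and 2. Section 5 treats multi-center problems, Section 6 treats strategy-proofness, and Section 7 concludes. Appendix A contains the remaining proofs. Appendix B gives a counterexample to one of the characterizations stated by Cheng and Feng.

## 2 Related literature

### Fairness and efficiency

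Ergin (2002) shows that, under linear priorities, deferred acceptance is efficient, and group strategy-proof, exactly when priorities are acyclic. Ehlers and Erdil (2010) and Ehlers and Westkamp (2018) study related questions for weak orders.

The closest paper is Han (2018). For weak orders, he characterizes the structures that admit stable and efficient allocations, and those that admit such rules with (group) strategy-proofness. With more than three objects, the group strategy-proof case requires a decomposition into house allocation problems and housing markets. Our tiered structures are of this kind. Theorem 1 shows that partial orders add nothing beyond their sub-relations, while Theorem 4 shows that this reduction fails under strategy-proofness alone.

The necessity part of Theorem 1 relies on the classification of efficient, group strategy-proof mechanisms by Pycia and Ünver (2017) and Bade (2020). The preferences in Lemma 2 adapt Ergin's construction.

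### Incomplete priorities

Balbuzanov and Kotowski (2019) allow partial orders and give an acyclicity condition that is sufficient for a nonempty strong exclusion core. Theorem 2(a) gives the exact condition. Kitahara and Okumura (2026) study efficiency *within* the stable set under partial orders.

Ekici and Yenmez (2026) give a cycle condition for a different model, with exchange rights and linearly ranked vacancies. Their algorithm, like ours in Section 4.2.1, finalizes a strongly connected group of assignments at once.

## 3 Model

### 3.1 Allocation problems with incomplete priorities

There are finite sets $N$ of agents and $O$ of objects. Each object $o$ has a strict partial order $\succ_o$ on $N$, and $\succ=(\succ_o)_{o\in O}$ is the *priority structure*. An *expansion* of $\succ$ is a structure that contains all its comparisons.

Each agent $i$ has a linear order $R_i$ on $O\cup\{\emptyset\}$, with strict part $P_i$. He *lists* the objects that he prefers to the outside option $\emptyset$. An *allocation* $x$ gives each agent an element $x_i\in O\cup\{\emptyset\}$, and gives no object to two agents.

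The *priority graph* has vertex set $N$ and an arc $i\to j$ with label $o$ whenever $i\succ_o j$. Paths and cycles do not repeat agents, and a path may consist of a single agent. A *block* is a strongly connected component. Agent $i$ is a *claimant* of $o$ in block $S$ if $i\in S$ and $i\succ_o j$ for some $j\in S$.

### 3.2 Mechanisms and their properties

A *mechanism* $f$ selects an allocation at each preference profile.

**Fairness.** There are no $i,j$ with $x_j\in O$, $x_j\,P_i\,x_i$ and $i\succ_{x_j}j$.

For multi-center priorities, this is Cheng and Feng's weak internal fairness.

**Stability.** The allocation is fair, nobody prefers $\emptyset$ to his allotment, and nobody prefers an unassigned object to his allotment.

**Efficiency.** No other allocation makes every agent weakly better off.

A fair and efficient allocation is stable. A mechanism has one of these properties if all its outcomes do.

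**Group strategy-proofness.** No coalition can misreport so that all its members are weakly better off and one is strictly better off.

*Strategy-proofness* requires this only of single agents.

### 3.3 Tiered top trading cycles

Fix a linear order on $N$ for each object.

**TTC algorithm.** Each remaining agent points to his favorite among the remaining objects and $\emptyset$. Each remaining object points to its highest remaining agent. Choose a cycle, where an agent pointing to $\emptyset$ counts as one. Give its agents what they point to, remove them with their allotments, and repeat.

A cycle persists until it is executed, so the order of execution is irrelevant. TTC is efficient and group strategy-proof (Pápai, 2000; Abdulkadiroğlu and Sönmez, 2003). To apply these results, regard each outside option as a private object.

A structure is *tiered* if it arises as follows. Partition $N$ into ordered tiers, and let each object nominate one agent in each tier. At each object, earlier tiers outrank later ones and each nominee outranks the rest of his tier. There are no other comparisons. A *tiered TTC* is TTC for linear orders that expand a tiered structure.

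**Proposition 1.** *A tiered TTC is stable for its tiered structure.*

*Proof.* By efficiency, it suffices to check fairness. Suppose that $j$ receives $o$ and $i\succ_o j$. If $i$ left before $j$, he chose his allotment while $o$ was available.

Otherwise $i$ is present when the cycle of $j$ is executed. All objects point into the earliest tier that still has agents, so $j$ lies in that tier. Hence so does $i$, who must be the nominee of $o$. Then $o$ points to $i$, so $i$ is on the same cycle and receives his favorite remaining object. In neither case does $i$ envy $j$. ∎

## 4 Main characterizations

### 4.1 Group strategy-proofness

**Theorem 1.** *Let $|O|\ge4$, and let $\succ$ be any profile of strict partial orders. The following are equivalent.*

1. *There is a stable and group strategy-proof mechanism.*
2. *Each object has at most one claimant in each block.*
3. *The structure $\succ$ has a tiered expansion.*

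*When they hold, a tiered TTC is stable, efficient and group strategy-proof.*

Condition 2 can be checked in time linear in the size of the priority graph. The bound on $|O|$ also appears in Han's result.

**Example 1.** Three centers have two objects each. They rank their patients as $(1,2,4)$, $(2,3,5)$ and $(3,1,6)$, and make no other comparisons. The only block with several agents is $\{1,2,3\}$, and each object has one claimant in it. So a tiered TTC is stable. In any expansion to linear orders, each object has at least two claimants in the block containing $\{1,2,3\}$. Completing the priorities therefore destroys the possibility result. ⋄

#### 4.1.1 Proof of Theorem 1

We use the following description of the first trading round of an efficient, group strategy-proof mechanism.

**Fact** (Pycia and Ünver, 2017; Bade, 2020). *Let $g$ be an efficient and group strategy-proof mechanism for a set $T$ of at least two agents and a set $A$ of objects, defined on the profiles at which all objects are acceptable. Suppose that $|A|\ge4$, or that $|A|=|T|=3$ and some agent receives some object whenever he ranks it first. Then each object can be given either an owner or a broker in $T$ so that the following hold.*

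- *At most one object has a broker, and the broker owns nothing.*
- *At any profile, let each object point to its owner or broker, each owner to his favorite object, and the broker to his favorite owned object. Then every agent on a cycle receives the object to which he points.*

Bade's formulation also covers $|T|>|A|$. The proviso for three objects excludes her "braids," which guarantee no object to any agent.

**Lemma 1.** *In the setting of the Fact, suppose that $g$ is fair and that the arcs within $T$ with labels in $A$ make $T$ strongly connected. If $i,j\in T$, $a\in A$ and $i\succ_a j$, then $i$ owns $a$.*

*Proof.* First suppose that $j$ owns some object $b$. If $i$ does not own $a$, there are three cases.

- Agent $j$ owns $a$. Let everyone rank $a$ first.
- An agent $k\notin\{i,j\}$ owns $a$. Let $k$ rank $b$ first and everyone else rank $a$ first.
- An agent $k$, possibly $i$, brokers $a$. Then $k\ne j$. Let everyone rank $a$ first and $b$ second, so that $k$ points to $b$.

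In each case $j$ points to $a$ and lies on a cycle, so he receives $a$. But $i$ ranks $a$ first, which contradicts fairness. Thus $i$ owns $a$.

It follows that every predecessor of an owner is an owner. There is at least one owner, so by strong connectivity every agent in $T$ is an owner. The first paragraph therefore applies to every $j\in T$. ∎

**(1) ⇒ (2).** Let $f$ be stable and group strategy-proof. We first show that it is efficient. Suppose that $y$ Pareto dominates $f(R)$. Let each agent $i$ list only $y_i$, or nothing if $y_i=\emptyset$. The only stable allocation at these reports is $y$, so the grand coalition can manipulate, a contradiction.

Now fix a block $S$ with at least two agents. Let agents outside $S$ list nothing, and let agents in $S$ list all objects in any order. Then $f$ induces a fair, efficient and group strategy-proof mechanism for $S$ and $O$. By Lemma 1, every claimant of an object in $S$ owns it. Hence there is at most one.

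**(2) ⇒ (3).** Take the blocks as tiers, ordered so that arcs between blocks go from earlier to later ones. In each tier, let each object nominate its claimant if it has one, and anyone otherwise. This structure expands $\succ$.

**(3) ⇒ (1).** By Proposition 1, a tiered TTC is stable for the expansion, hence for $\succ$. It is also efficient and group strategy-proof. ∎

**Remark 1.** Take $n\ge4$ agents and $n$ objects, all acceptable. Let the only comparison at $o_i$ be $i\succ_{o_i}i+1$, modulo $n$. By Lemma 1, any fair, efficient and group strategy-proof mechanism makes $i$ the owner of $o_i$. By strategy-proofness, he then always receives something at least as good as $o_i$. By Ma (1994), the mechanism is TTC from these endowments. Thus $n$ comparisons already single out TTC. ⋄

### 4.2 Existence of fair and efficient allocations

We need three configurations.

- A **knot** is a set $S\subseteq N$ with a map $t:S\to O$ that is not one-to-one, such that the arcs $\{i\to j: i,j\in S,\ i\succ_{t(j)}j\}$ make $S$ strongly connected.
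- A **repeating cycle** is a cycle of the priority graph in which two arcs have the same label.
- A **reversal** consists of comparisons $u\succ_a k$, $u\succ_a \ell$, $v\succ_b z$ and $v'\succ_b z$, together with three pairwise disjoint paths: from $k$ to $v$, from $\ell$ to $v'$, and from $z$ to $u$.

Ergin's cycles are repeating cycles of length three. A reversal with trivial paths is a priority reversal of the kind that Han uses.

A partial order is an *interval order* if, for any two agents, the sets of agents above them are nested. Examples are weak orders, linear orders on a subset of agents, and rankings that ignore score differences below a threshold.

We also recall the solution concept of Balbuzanov and Kotowski (2019). At an allocation $x$, agent $i$ *controls* the object $x_j$ if there is a sequence $i=i_0,\dots,i_m=j$, with $m\ge0$, such that $i_{r-1}\succ_{x_{i_r}}i_r$ for each $r\ge1$. A nonempty coalition *blocks* $x$ via $y$ if all its members strictly prefer $y$, and each agent who is worse off at $y$ holds at $x$ an object controlled by a member.

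The *strong exclusion core* is the set of unblocked allocations. These allocations are efficient, since the strict gainers from a Pareto improvement would block. They are also fair, since an agent who envies someone he outranks would block alone.

**Theorem 2.**

*(a) For arbitrary strict partial orders, the strong exclusion core is nonempty at every preference profile if and only if there is no knot.*

*(b) If all priorities are interval orders, the following are equivalent.*

1. *A stable and efficient allocation exists at every preference profile.*
2. *There is no knot.*
3. *There is neither a repeating cycle nor a reversal.*

*(c) Deciding whether interval orders satisfy the conditions in (b) is coNP-complete, even if each object makes at most two comparisons.*

#### 4.2.1 Proof of Theorem 2

**Part (a), sufficiency.** Suppose that there is no knot, and fix a profile. Repeat the following step until no agent remains.

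If some remaining agent prefers $\emptyset$ to all remaining objects, remove him with $\emptyset$. Otherwise, let $t(j)$ be the favorite remaining object of each remaining agent $j$. Draw an arc $i\to j$ between remaining agents whenever $i\succ_{t(j)}j$. Choose a strongly connected component $S$ that no arc enters. Since there is no knot, $t$ is one-to-one on $S$. Give $t(j)$ to each $j\in S$, and remove these agents and objects.

Call the outcome $x$. Each agent receives his favorite remaining option when he leaves. Moreover, if $i\succ_{x_j}j$, then $i$ leaves no later than $j$.

Suppose that a coalition blocks $x$ via $y$. Let $\tau$ be the first step at which one of its members leaves. Every object controlled by a member is held by an agent who leaves at step $\tau$ or later. So no agent who leaves before $\tau$ is worse off at $y$. By induction on the steps, all these agents have the same allotments at $x$ and $y$. A member who leaves at step $\tau$ then cannot gain, a contradiction.

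**Part (a), necessity.** Let $(S,t)$ be a knot. Let each $i\in S$ list only $t(i)$, and let all others list nothing. Suppose that $x$ is unblocked. By efficiency, each object in $t(S)$ is held by an agent who lists it. The set $U$ of unassigned agents in $S$ is nonempty, since $t$ is not one-to-one.

For each $o\in t(S)$, take a path in the knot from $U$ to the holder of $o$. Let $\gamma(o)$ be its last agent in $U$. Every later agent $j$ on the path holds $t(j)$, so $\gamma(o)$ controls $o$.

The map $i\mapsto\gamma(t(i))$ sends $U$ into itself, so it has a cycle $C$. The map is one-to-one on $C$, hence so is $t$. Give each $i\in C$ the object $t(i)$, and give the displaced holders $\emptyset$. Each object taken is controlled by a member of $C$. So $C$ blocks $x$, a contradiction.

**Part (b).** Part (a) gives (2) ⇒ (1). The next lemma gives (1) ⇒ (3).

**Lemma 2.** *For arbitrary partial orders, a repeating cycle or a reversal yields a profile with no fair and efficient allocation.*

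*Proof.* Let $S$ be the set of agents in the configuration, and consider only its arcs. They make $S$ strongly connected. At each $i\in S$, all entering arcs have one label $t(i)$, and all leaving arcs have one label $s(i)$. The map $t$ is not one-to-one.

Let $i\in S$ list $t(i)$ and then $s(i)$, or just $t(i)$ if the two coincide. Let all other agents list nothing. Suppose that $x$ is fair and efficient.

Some $j\in S$ receives $t(j)$. Otherwise, the first choice of each agent in $S$ would be held by another agent in $S$, and some of them could gain by trading along a cycle.

If $j$ receives $t(j)$ and $i\to j$ is an arc, then $s(i)=t(j)$ and $i\succ_{t(j)}j$. By fairness, $i$ receives something better than $s(i)$, which can only be $t(i)$. By strong connectivity, every $i\in S$ receives $t(i)$. This is infeasible. ∎

It remains to prove (3) ⇒ (2). Let $(S,t)$ be a knot with $t(k)=t(\ell)=a$ and $k\ne\ell$. Since $\succ_a$ is an interval order, we may assume that everyone above $k$ at $a$ is also above $\ell$.

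Take paths $\pi$ from $k$ to $\ell$ and $\pi'$ from $\ell$ to $k$ in the knot. Let $u$ be the predecessor of $k$ on $\pi'$. Then $u\succ_a k$, and hence $u\succ_a\ell$. Let $z$ be the first agent of $\pi$ after $k$ that lies on $\pi'$.

If $z=\ell$, the two paths form a cycle whose arcs into $k$ and $\ell$ both have label $a$. This is a repeating cycle.

Otherwise $z$ is an interior agent of $\pi'$. Let $v$ and $v'$ be its predecessors on $\pi$ and $\pi'$. Both outrank $z$ at $t(z)$. The segment of $\pi$ from $k$ to $v$, and the segments of $\pi'$ from $\ell$ to $v'$ and from $z$ to $u$, are pairwise disjoint. This is a reversal.

Part (c) is proved in Appendix A.1. ∎

## 5 Relation to multi-center problems

Cheng and Feng work in the *balanced model*: $|N|=|O|$, there is no outside option, and every agent receives an object. We keep this model but allow centers' lists to overlap.

The objects are partitioned among centers. Each center has a *roster*, a linearly ordered subset of $N$, which is the priority of each of its objects. Their model is the case in which the rosters partition $N$ and each center has as many objects as members. Its priority graph has no cycles.

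An *Ergin cycle* consists of agents $i\succ_a j\succ_a k$ and a path from $k$ to $i$ that avoids $j$.

**Theorem 3.** *Consider the balanced model with arbitrary rosters.*

*(a) A fair and efficient allocation exists at every profile if and only if there is no Ergin cycle.*

*(b) A fair, efficient and group strategy-proof mechanism exists if and only if no roster has three agents in one block.*

Both conditions can be checked in polynomial time. They coincide if every block stays strongly connected after any one agent is deleted. In that case they also characterize the existence of a fair, efficient and strategy-proof mechanism.

### 5.1 Proof of Theorem 3

We first show how to isolate a subproblem. Let $T\subseteq N$ and $A\subseteq O$ have the same size. Let the agents outside $T$ have distinct first choices outside $A$, and let the agents in $T$ rank $A$ above all other objects.

Then every efficient allocation gives $A$ to $T$. Otherwise, give every outsider his first choice, and give the freed objects of $A$ to the members of $T$ who lacked one. This is a Pareto improvement.

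**Part (a).** Suppose that there is an Ergin cycle, and let $T$ be its set of agents. It is a repeating cycle, so its labels lie in a set $A$ with $|A|=|T|$. Isolate $(T,A)$, and let the preferences of $T$ begin as in Lemma 2. The proof of that lemma shows that no allocation is fair and efficient.

Conversely, suppose that $(S,t)$ is a knot in which two agents $j,k$ have $t(j)=t(k)=a$. Both have a superior at $a$, so both are on its roster, say with $j\succ_a k$. A path in the knot from $k$ to $j$ ends with an arc $i\to j$ labeled $a$. This gives an Ergin cycle.

So without Ergin cycles there is no knot. Apply Theorem 2(a) to profiles at which all objects are acceptable. The resulting allocations are fair and efficient, and they assign every agent.

**Part (b).** If no roster has three agents in one block, each object has at most one claimant in each block. The implications (2) ⇒ (3) ⇒ (1) of Theorem 1 do not use $|O|\ge4$, so a tiered TTC works.

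Conversely, suppose that $i\succ_a j\succ_a k$ lie in one block and that a mechanism with the three properties exists. Take a path from $k$ to $i$. By part (a), it passes through $j$.

Let $T$ be the set of agents on the path. The path has $|T|-1$ arcs, so its labels together with $a$ lie in a set $A$ with $|A|=|T|$. With the arc $i\to k$, it makes $T$ strongly connected.

Isolating $(T,A)$ induces a fair, efficient and group strategy-proof mechanism for $T$ and $A$. If $|T|=3$, fairness gives $a$ to $i$ whenever he ranks it first. So Lemma 1 applies for every $|T|\ge3$. It says that both $i$ and $j$ own $a$, a contradiction. ∎

## 6 Relation to strategy-proofness

We return to the model of Section 3. Theorem 1 says that, under group strategy-proofness, a designer can always expand admissible priorities to admissible weak orders. Under strategy-proofness alone this is false.

**Theorem 4.** *For each $n\ge4$, there is a profile of interval orders with $n$ agents, $n$ objects and a single block such that:*

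*(a) some mechanism is stable, efficient and strategy-proof;*

*(b) no mechanism is stable and group strategy-proof;*

*(c) under every expansion to weak orders, some profile has no stable and efficient allocation.*

### 6.1 Proof of Theorem 4

Let $O=\{o_1,\dots,o_n\}$ and $Y=\{3,\dots,n\}$. The only comparisons are these.

- At $o_1$, agent 1 outranks everyone else.
- At $o_2$, agent 2 outranks agent 1.
- At $o_y$, for each $y\in Y$, agent $y$ outranks everyone else, and agent 1 outranks agent 2.

These are interval orders, and $N$ is a single block. The object $o_3$ has claimants 3 and 1, so Theorem 1 gives (b).

For (c), a weak order that expands $\succ_{o_2}$ must rank 2 above 3, or 3 above 1. In the first case, $3\to1\to2\to3$ is a repeating cycle. In the second, 1 outranks both 2 and 3 at $o_1$, while both outrank 1 at $o_2$. This is a reversal. Lemma 2 applies in either case.

For (a), we let agent 1 trade $o_2$ freely but let agent 2 veto his consuming it. Let $F^0$ be TTC for linear orders that begin with $1,2$ at $o_1$ and $o_2$, and with $y,1,2$ at $o_y$. Let $F^1$ be the same mechanism after $o_2$ is deleted from agent 1's list.

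**Stage 1.** Execute cycles that involve only agents in $Y$ until there are none. The pointers from each remaining object now lead to an object that points to agent 1, which we call its *root*. Let $B$ be the set of remaining objects with root $o_2$. Let $Q$ consist of the other remaining objects and $\emptyset$.

**Stage 2.** Agent 2 *vetoes* if his favorite element of $B\cup Q$ lies in $B$. Set $f(R)=F^1(R)$ if he vetoes, and $f(R)=F^0(R)$ otherwise.

Appendix A.2 shows that $f$ is fair, efficient and strategy-proof. ∎

## 7 Conclusion

With outside options and at least four objects, the priorities that a group strategy-proof mechanism can respect are exactly those contained in a tiered structure. Without incentives, knots give the exact boundary for the strong exclusion core and, under interval orders, for stable and efficient allocations. Some questions remain open.

### 7.1 Individual incentives

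Under strategy-proofness alone, the absence of repeating cycles and reversals is necessary, and condition 2 of Theorem 1 is sufficient. Theorem 4 shows that the latter is not necessary. We do not know the exact condition.

### 7.2 Other orders and capacities

Outside interval orders, the absence of knots guarantees a stable and efficient allocation, but we do not claim the converse. All our results assume one unit of each object. Larger capacities would require scarcity conditions like Ergin's.

## References

Abdulkadiroğlu, A. and T. Sönmez (2003): "School choice: A mechanism design approach," *American Economic Review*, 93, 729–747.

Bade, S. (2020): "Random serial dictatorship: The one and only," *Mathematics of Operations Research*, 45, 353–368, and its online supplement.

Balbuzanov, I. and M. H. Kotowski (2019): "Endowments, exclusion, and exchange," *Econometrica*, 87, 1663–1692.

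Cheng, Y. and D. Feng (2025): "On fairness of multi-center allocation problems," arXiv:2509.21812.

Ehlers, L. and A. Erdil (2010): "Efficient assignment respecting priorities," *Journal of Economic Theory*, 145, 1269–1282.

Ehlers, L. and A. Westkamp (2018): "Strategy-proof tie-breaking in matching with priorities," *Theoretical Economics*, 13, 1009–1041.

Ekici, Ö. and M. B. Yenmez (2026): "Exchange rights and vacancy priorities," arXiv:2611.27684.

Ergin, H. I. (2002): "Efficient resource allocation on the basis of priorities," *Econometrica*, 70, 2489–2497.

Fortune, S., J. Hopcroft and J. Wyllie (1980): "The directed subgraph homeomorphism problem," *Theoretical Computer Science*, 10, 111–121.

Han, X. (2018): "Stable and efficient resource allocation under weak priorities," *Games and Economic Behavior*, 107, 1–20.

Kitahara, M. and Y. Okumura (2026): "Stable improvement cycle mechanism versus efficiency-adjusted deferred acceptance mechanism beyond weak priority orders," arXiv:2609.12543.

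Ma, J. (1994): "Strategy-proofness and the strict core in a market with indivisibilities," *International Journal of Game Theory*, 23, 75–83.

Pápai, S. (2000): "Strategyproof assignment by hierarchical exchange," *Econometrica*, 68, 1403–1433.

Pycia, M. and M. U. Ünver (2017): "Incentive compatible allocation and exchange of discrete resources," *Theoretical Economics*, 12, 287–329.

## Appendix A: Proofs

### A.1 Proof of Theorem 2(c)

A knot can be verified in polynomial time, so the problem is in coNP.

For hardness, take a loopless directed graph $H$ with distinct vertices $p_1,q_1,p_2,q_2$. It is NP-complete to decide whether $H$ has vertex-disjoint paths from $p_1$ to $q_1$ and from $p_2$ to $q_2$ (Fortune, Hopcroft and Wyllie, 1980).

Let the agents be the vertices of $H$ and one new agent $k$. For each arc $(i,j)$ of $H$, create an object whose only comparison ranks $i$ above $j$. Add objects $a$ and $b$ whose only comparisons are
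$$q_2\succ_a k,\qquad q_2\succ_a p_1,\qquad k\succ_b p_2,\qquad q_1\succ_b p_2 .$$
All priorities are interval orders. The two arcs labeled $a$ share their tail, and the two labeled $b$ share their head. So there is no repeating cycle.

A reversal must fork along $a$ and merge along $b$. It therefore consists of a path from $p_2$ to $q_2$ and two paths from $\{k,p_1\}$ to $\{k,q_1\}$, all disjoint. The path through $k$ is trivial, so the other runs from $p_1$ to $q_1$. The arcs labeled $a$ or $b$ join different paths, so the two nontrivial paths lie in $H$.

Conversely, the required paths in $H$ and the trivial path at $k$ form a reversal. By Theorem 2(b), the conditions fail exactly when $H$ has the required paths. ∎

### A.2 Proof of Theorem 4(a)

Both $F^0$ and $F^1$ are strategy-proof for every agent other than 1. Stage 1 is common to both and does not depend on the reports of agents 1 and 2. Below, "favorite" means favorite in $B\cup Q$. Let $z$ be agent 1's best element of $(B\cup Q)\setminus\{o_2\}$.

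We use the following observation.

(∗) When agent 1 points into one of the sets $B$ and $Q$, he is on a cycle whose objects lie in that set. Executing it leaves the paths in the other set intact, and their roots then point to agent 2. So if agent 2's favorite lies in the other set, the path from it closes a cycle through him, and he receives it.

Thus agent 1 receives his favorite if there is no veto, and $z$ if there is one. If his favorite is not $o_2$, then $F^0(R)=F^1(R)$.

**Fairness.** Each $y\in Y$ heads the linear order of $o_y$, so he receives something at least as good as $o_y$.

Agent 1 prefers no element of $(B\cup Q)\setminus\{o_2\}$ to his allotment. Both $o_1$ and agent 2's allotment lie in $B\cup Q$, so agent 1's priorities are respected.

If agent 1 receives $o_2$, there was no veto. By (∗), agent 2 then receives his favorite.

**Efficiency.** We may assume that agent 2 vetoes and that agent 1's favorite is $o_2$, since otherwise $f(R)=F^0(R)$.

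In this case $o_2$ goes to an agent whose favorite it is. This happens in agent 1's cycle if $z\in B$, and in agent 2's cycle if $z\in Q$.

A Pareto improvement must preserve the allotments made in Stage 1, and hence that agent's allotment too. So it does not give $o_2$ to agent 1. It is then also a Pareto improvement after $o_2$ is deleted from agent 1's list. This contradicts the efficiency of TTC.

**Incentives of agent 1.** He receives his best element of a set that does not depend on his report.

**Incentives of agent 2.** If agent 1's favorite is not $o_2$, agent 2 faces $F^0$ whatever he reports. So suppose that it is $o_2$. By (∗), a reported favorite in $Q$ is received.

If $z\in Q$, a reported favorite in $B$ is also received, so he cannot gain by lying.

If $z\in B$, a reported favorite in $Q$ is received under $F^1$ as well. His allotments under $f$ and $F^1$ then agree for all his reports, so again he cannot gain.

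**Incentives of $y\in Y$.** Fix the other reports, and execute cycles involving only agents in $Y\setminus\{y\}$ until there are none. Split the remaining objects into three sets:

- $D$, those whose pointers lead to $y$;
- $B'$, those whose pointers reach the root $o_2$ without passing through $y$;
- $Q'$, the rest, together with $\emptyset$.

These sets do not depend on $y$'s report, and his allotment always lies in their union. From now on, favorites and $z$ are taken in this union. Let $w$ be his reported favorite.

If $w\in D$ or $w=\emptyset$, he receives $w$ in Stage 1, under both $F^0$ and $F^1$. Otherwise Stage 1 is over, and $D$ joins whichever of $B'$ and $Q'$ contains $w$.

Consequently, unless agent 1's favorite is $o_2$ and agent 2's favorite lies in $D$, one of $F^0$ and $F^1$ gives $y$'s allotment for all his reports. So assume that both conditions hold.

If $w$ is an object in $Q'$, there is no veto. Agent 1 takes $o_2$, and by (∗) agent 2's cycle passes through $y$. So $y$ receives $w$. If $w\in B'$, there is a veto. We distinguish two cases according to $z$.

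- Suppose that $z\notin B'$, and let $w\in B'$. If $z\in D$, agent 1's cycle passes through $y$. If $z\in Q'$, agent 2's cycle does. Thus $y$ receives his reported favorite whatever it is.
- Suppose that $z\in B'$. If $w$ is an object in $Q'$, then under $F^1$ agent 1's cycle lies in $B'$ and agent 2's cycle passes through $y$. So $F^1$ also gives him $w$. Thus his allotments under $f$ and $F^1$ agree for all his reports.

In neither case can $y$ gain by lying. ∎

## Appendix B: An example on the center lower bound

Cheng and Feng's Theorem 3, whose proof they omit, states that four properties characterize their TTC in the balanced model:

- strategy-proofness;
- pair efficiency (no two agents envy each other);
- internal fairness (nobody envies a lower-ranked member of his center);
- the center lower bound (everyone receives at least his worst object of his center).

A mechanism in the spirit of Section 6 shows that this statement needs a further assumption. None of our results uses it.

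**Example 2.** One center has agents $1\succ2$ and objects $a,b$. Another has agent 3 and object $d$. In their TTC, each object points to the highest remaining member of its center.

Let $g$ equal TTC, except when agents 1 and 3 both rank $b$ first and agent 2 prefers $d$ to $a$. At these profiles, agent 3 receives $b$, agent 1 receives the better of $a$ and $d$, and agent 2 receives the other. Since TTC gives $b$ to agent 1 there, $g$ differs from TTC.

At the exceptional profiles, $g$ is the serial dictatorship with order $3,1,2$, so it is efficient and internally fair. Agent 3 receives his first choice, and agents 1 and 2 receive at least $a$. So the center lower bound holds.

For strategy-proofness, it suffices to consider an agent when the other two reports meet the exceptional conditions.

- Agent 1 receives his reported better object of $a$ and $d$.
- Agent 3 receives his reported first choice.
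- Agent 2 receives $a$ if he reports $a$ above $d$. Otherwise he receives an element of $\{a,d\}$ that agent 1's report determines.

None of them can gain by lying. Hence $g$ satisfies all four properties. ⋄
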